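# Design-based certification of estimates from non-probability samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-probability sample can supply estimates for thousands of domains, but their accuracy depends on an unknown selection mechanism. We determine how much probability sampling is needed to verify that accuracy, and obtain two results. First, we construct a sequential design that retains a domain with probability exactly proportional to its unobserved squared error. Counting the retained domains gives a finite-sample confidence bound for the average squared error $L$ under any selection mechanism. With $n$ measurements and bounded residuals, the bound exceeds $L$ by at most $o_p(L)+O_p(n^{-1}\log n)$, whatever the number of domains. Second, we find the limit of what any design can learn. For $K$ domains of $M$ units and a vector study variable with within-domain residual covariance at most $\Sigma$, the $n$ measurements are asymptotically worth one Poisson count with mean $nL/(\kappa\ell)$. Here $\kappa=E(\|G\|^2-\operatorname{tr}\Sigma)^+$ for $G\sim N(0,\Sigma)$, and $\ell=\log\min(K,M,n,KM/n)$. A version of the proposed design attains this limit, and no design improves on it in the minimax sense. We also obtain the exact limit for samples selected before measurement begins, which is worse by an explicit logarithmic factor.

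**Key words:** data integration; design-based inference; limit experiment; non-probability sample; sequential sampling; small area estimation.

## 1. Introduction

Much of the appeal of administrative and voluntary data lies in their detail. They cover regions, industries and demographic groups in which a probability survey has few observations or none. Estimates for such domains are usually justified by a missing-at-random (MAR) assumption, and under not-missing-at-random (NMAR) selection their errors cannot be assessed from the non-probability sample itself.

Building on Kim and Tam (2021), Čiginas, Burakauskaitė and Kim (2026) avoid this assumption. They regard the non-probability sample as a certainty stratum and sample its complement. The resulting estimator of a total is valid under any selection mechanism, but estimating many domain totals in this way requires a probability sample that grows with the number of domains. They also test whether the regression fitted to the non-probability sample carries over to the complement. They observe that the test rejects differences too small to matter, and propose comparing an estimated error with a tolerance as future work.

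We study the general question behind that proposal: how large must a probability sample be to certify that a whole table of estimates, computed from a non-probability sample, meets a stated tolerance? The answer has two parts.

The first part concerns *validity*. We give a stopping rule under which a domain is retained with probability proportional to the squared error of its estimate, although that error is never observed. The identity is exact for every finite population. It yields a design-based confidence bound for the average squared error that is accurate at the scale $n^{-1}\log n$, even if there are far more domains than observations. Up to the logarithm, verifying the entire table costs the same as estimating one population mean.

The second part concerns *optimality*. We show that the certification problem has a Poisson limit experiment and compute its intensity exactly, for any fixed number of study variables and any covariance matrix. The result includes the finite-population effect, which enters through the smallest of four numbers: the number of domains, the domain size, the sample size and the inverse sampling fraction. The lower bound covers every sequential design and every method of analysis. We solve the same problem for designs that depend only on the non-probability sample and auxiliary variables. These need a sample that is larger by a factor of order $\log n$.

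Section 2 gives the setup and reviews earlier work. Section 3 presents the design, and Section 4 gives the confidence bound and two variants of the design. Section 5 states the results, and Section 6 concludes. All proofs are in the Appendix.

## 2. Basic setup and review of literature

### 2.1 Setup and notation

Let $U$ be a finite population with values $y_i\in\mathbb R^d$. These are observed on a non-probability sample $S_{np}$, on which we condition throughout. The complement $U_1=U\setminus S_{np}$ has $N_1$ units and is divided into known domains $U_{11},\dots,U_{1K}$.

Each $i\in U_1$ has a prediction $\hat y_i$, computed in any way from the non-probability data and auxiliary variables. Put $e_i=y_i-\hat y_i$. Let $b_k$ and $\Sigma_k$ be the mean and covariance matrix of $e_i$ for a unit drawn uniformly from $U_{1k}$. The predicted total of domain $k$ then has error $-|U_{1k}|b_k$. For known nonnegative weights $w_k$ summing to one, our target is

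$$
L=\sum_{k=1}^K w_k\|b_k\|^2 .
$$

Other quadratic losses are obtained by transforming $y$ linearly.

A *sequential design* measures at most $n$ distinct units of $U_1$. It may choose each unit using earlier measurements and independent randomization. A design is *conventional* if its sample does not depend on the values of $y$ in $U_1$.

For a covariance matrix $\Sigma$ and $G\sim N(0,\Sigma)$, define

$$
\kappa(\Sigma)=E(\|G\|^2-\operatorname{tr}\Sigma)^+=E(\operatorname{tr}\Sigma-\|G\|^2)^+ .
$$

The optimality theory uses the following conditions. The dimension $d$, the constants $c,B_0>0$ and the positive definite matrix $\Sigma$ are fixed.

**(C1)** All domains have $M$ units and weight $1/K$. Moreover, $N_1=KM\to\infty$ and $\min(K,M,n,N_1/n)\ge N_1^{c}$.

**(C2)** In every domain, $\Sigma_k\preceq\Sigma$ and $M^{-1}\sum_{i\in U_{1k}}\exp(\|e_i\|^2/B_0^2)\le2$.

Write $\mathcal P$ for the class of populations satisfying (C2), and $\lambda$ for the largest eigenvalue of $\Sigma$. Put

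$$
u_0=\log\max(1,n/M),\qquad u_1=\log\min(K,n),\qquad \ell=u_1-u_0=\log\min(K,M,n,N_1/n).
$$

Under (C1), both $\ell$ and $u_1$ have order $\log N_1$. The two scales that govern the problem are

$$
\varepsilon_{\rm seq}=\frac{\kappa(\Sigma)\,\ell}{n},
\qquad
\varepsilon_{\rm con}=\frac{\lambda\,\ell\,(u_0+u_1)}{n}. \tag{1}
$$

### 2.2 Existing approaches and their limitations

Averaging squared errors over domains to evaluate synthetic estimates goes back to Gonzalez and Waksberg (1973). Recent work includes design-based cross-validation (Dong and Li, 2026) and reliability diagnostics for non-probability estimates (Čiginas, 2026). Kawano et al. (2026) review the use of non-probability samples for small areas.

When $n$ observations are spread evenly over $K\le n$ domains, the smallest verifiable value of $L$ has order $\sqrt K/n$. This is the classical barrier for testing and confidence balls (Li, 1989; Ingster and Suslina, 2003; Baraud, 2004).

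Sampling fewer domains more intensively is known to help. The idea is used in nested simulation (Sun, Apley and Staum, 2011) and in testing collections of distributions (Levi, Ron and Rubinfeld, 2013); see also arXiv:2612.49824 on replication in tests for representation loss. The difficulty is that a given $L$ may come from many small errors or a few large ones. Property testing handles this by dividing the effort among scales at a logarithmic cost, a device due to Levin (see Goldreich, 2014).

The closest lower bounds we know are those of Castro (2014), for adaptive detection at a given sparsity, and Lee and Valiant (2021), for estimating the proportion of coins of one type when the types are separated by a known gap. The latter paper also finds a logarithmic advantage for adaptive sampling. Both concern one scale of error and determine rates. Here the errors may have all sizes at once, and we determine the limit experiment with its constant.

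## 3. Proposed method

The design consists of independent *probes*. Suppose that $\|e_i\|\le B$ for a known $B$. For vectors $X_1,\dots,X_t$, let

$$
H_t=\frac1{t(t-1)}\sum_{i\ne j}X_i^\top X_j=\|\bar X_t\|^2-\frac{\hat\sigma_t^2}{t},
\qquad
\hat\sigma_t^2=\frac1{t-1}\sum_{i=1}^t\|X_i-\bar X_t\|^2 .
$$

For $t\ge3$, let $H_t^{(-j)}$ be the same statistic computed from the $t-1$ vectors other than $X_j$.

**Step 1.** Select domain $k$ with probability $w_k$. Draw its units uniformly with replacement, one at a time, and call their residuals $X_1,X_2,\dots$.

**Step 2.** After draw $t\ge2$, continue with probability $\rho_t$ and otherwise stop, where $0/0=0$ and

$$
\rho_2=\frac{H_2^+}{B^2},\qquad
\rho_t=\frac{H_t^+}{t^{-1}\sum_{j=1}^t\big(H_t^{(-j)}\big)^+}\quad(t\ge3). \tag{2}
$$

Since $H_t$ is the average of the $H_t^{(-j)}$, convexity gives $\rho_t\le1$. For one study variable, a probe stops whenever the mean residual is within one standard error of zero. From the third draw on, it continues with certainty if all the delete-one statistics are positive.

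**Step 3.** Run $R$ independent probes in rounds, with one draw per active probe in each round. End after $n$ rounds, or earlier if another measurement would exceed the budget of $n$ distinct units. Let $Z$ be the number of probes that have not stopped.

Rule (2) combines two older ideas. One is selection of a sample with probability proportional to a sample statistic (Lahiri, 1951). The other is the reverse-martingale approach to Bernoulli factories (Nacu and Peres, 2005; Łatuszyński et al., 2011). The special role of the boundary at one standard error was noticed by Blackwell and Freedman (1964) and Breiman (1967).

## 4. Estimation details

**Confidence bound.** We report the scaled Clopper–Pearson limit

$$
\bar L=B^2\sup\{p\in[0,1]:P(\operatorname{Bin}(R,p)\le Z)\ge\alpha\}, \tag{3}
$$

where $Z$ is held at its observed value.

Suppose $w_k=|U_{1k}|/N_1$ and $L\le\bar L$. By the Cauchy–Schwarz inequality, the predicted total of every union $A$ of domains then has error at most $(N_1|A|\bar L)^{1/2}$.

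The bound also measures coefficient heterogeneity. For scalar $y$, let $\Omega_k$ be the domain mean of $\mathbf x_i\mathbf x_i^\top$, assumed invertible. Let $\mathbf B_k$ be the domain least-squares coefficient and $\hat{\mathbf B}_{np}$ the coefficient fitted on $S_{np}$. Taking $e_i=\Omega_k^{-1/2}\mathbf x_i(y_i-\mathbf x_i^\top\hat{\mathbf B}_{np})$ gives

$$
\|b_k\|^2=(\mathbf B_k-\hat{\mathbf B}_{np})^\top\Omega_k(\mathbf B_k-\hat{\mathbf B}_{np}).
$$

**Block design.** To attain the exact constant under (C1)–(C2), we group the draws. Put

$$
h=\max\{\lceil n/(K\ell^2)\rceil,\lceil\sqrt\ell\,\rceil\},\qquad
\Gamma=\sqrt h\,\ell^{1/3},\qquad B=\Gamma+B_0\sqrt{\log(2M)} .
$$

A block adds residuals until their sum has norm above $\Gamma$ or $h$ units have been drawn. By (C2), its sum has norm at most $B$. Apply Steps 1–3 with block sums as the $X_t$ and with

$$
R=\big\lfloor(1-2\ell^{-1/20})B^2/(h^2\varepsilon_{\rm seq})\big\rfloor .
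$$

Call the count $Z_{\rm seq}$.

**Conventional design.** Put $\delta=(\log\ell)^{-1/4}$ and $\xi_1^2=\min(B_0^2,K\ell^3/n)$. Select $R=\lfloor(1-\sqrt\delta)\xi_1^2/\varepsilon_{\rm con}\rfloor$ clusters independently, as follows. Choose a domain uniformly, and independently choose $\xi>0$ with $\xi^2$ uniform on $(0,\xi_1^2)$. If $\xi^2<\ell/n$, discard the cluster. Otherwise make

$$
t(\xi)=\left\lceil\frac{(1+\delta)(2\lambda+C_1\xi)}{(1-\delta)^4}\,\frac{\log(n\xi^2)}{\xi^2}\right\rceil \tag{4}
$$

draws with replacement from the domain. Here $C_1=C_1(B_0,\lambda)$ is the constant in the Bernstein inequality of Appendix A.3.

Let $Z_{\rm con}$ count the clusters whose mean residual has norm at least their own $\xi$. If the selected sample has more than $n$ distinct units, measure nothing and set $Z_{\rm con}=R$.

## 5. Statistical properties

Section 5.1 establishes validity for arbitrary domain sizes and weights. Section 5.2 establishes optimality under (C1)–(C2). Neither uses a model for the selection of $S_{np}$.

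### 5.1 Finite-sample properties

Let $\tau$ be the number of draws a probe would make if it were never interrupted. We write $C_d$ for constants depending only on $d$.

**Lemma 1 (Retention proportional to squared error).** *Apply (2) to independent, identically distributed vectors with mean $b$, covariance $\Psi$ and norm at most $B$. Then*

$$
P(\tau=\infty)=\|b\|^2/B^2,
$$

*and for every $t\ge2$,*

$$
P(t<\tau<\infty)\le\frac{\min\{\operatorname{tr}\Psi,\ \kappa(\Psi)+C_dB^2t^{-1/6}\}}{B^2t}.
$$

*Proof.* See Appendix A.1.

**Theorem 1 (Design-based certification).** *Suppose $\|e_i\|\le B$ on $U_1$, and let $Z_\infty$ be the number of probes with $\tau=\infty$.*

*(i) We have $Z\ge Z_\infty$ and $Z_\infty\sim\operatorname{Bin}(R,L/B^2)$. Hence $P(L\le\bar L)\ge1-\alpha$ for all $n$ and $R$.*

*(ii) Take $R=\lfloor n/(2C_d+2\log n)\rfloor$. For every $\epsilon>0$ there are $C$ and $n_0$, depending only on $(\epsilon,\alpha,d)$, such that for $n\ge n_0$,*

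$$
P\{\bar L\le(1+\epsilon)L+CB^2n^{-1}\log n\}\ge1-\epsilon .
$$

*Proof.* See Appendix A.2.

Poor predictions therefore make the bound larger but leave its coverage intact. Good predictions are certified at a cost that does not grow with $K$.

### 5.2 Asymptotic optimality of the probability sample design

In the next statements, $\bullet$ stands for either "seq" or "con". Designs of type $\bullet$ are the sequential or the conventional designs, respectively.

**Theorem 2 (Poisson limit of the proposed designs).** *Assume (C1). Consider any sequence of populations in $\mathcal P$ with $L/\varepsilon_\bullet\to\theta\in[0,\infty]$. If $\theta<\infty$, then $Z_\bullet$ converges in distribution to $\operatorname{Poisson}(\theta)$. If $\theta=\infty$, then $Z_\bullet\to\infty$ in probability.*

*Proof.* See Appendix A.3.

The converse says that, on least favorable populations, the entire data set of any competing design can be simulated from one Poisson count.

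**Theorem 3 (No design is more informative).** *Assume (C1), and let $B_0$ be sufficiently large in terms of $\Sigma$ and $c$. Fix $\Theta<\infty$. There are distributions $\Pi_\theta$ on populations with the following properties, uniformly in $\theta\in[0,\Theta]$.*

*(i) Under $\Pi_\theta$, the population belongs to $\mathcal P$ with probability tending to one, and $L/\varepsilon_\bullet\to\theta$ in probability.*

*(ii) For every sequence of designs of type $\bullet$, there are Markov kernels $\mathcal K$, not depending on $\theta$, such that*

$$
\big\|\,\text{law of the sample data under }\Pi_\theta-\mathcal K\circ\operatorname{Poisson}(\theta)\,\big\|_{TV}\to0 .
$$

*Proof.* See Appendices A.4–A.6.

Together the two theorems give the exact operating characteristic of the best certification procedure.

**Corollary 1 (Certification against a tolerance).** *Under the conditions of Theorem 3, let $0\le\theta_0<\theta_1$ and $0<\alpha<1$. Consider all designs of type $\bullet$ and all decision rules satisfying*

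$$
\limsup\ \sup_{\mathcal P:\,L\ge\theta_1\varepsilon_\bullet}P(\text{certify})\le\alpha .
$$

*The largest attainable value of*

$$
\liminf\ \inf_{\mathcal P:\,L\le\theta_0\varepsilon_\bullet}P(\text{certify})
$$

*is the power of the most powerful level-$\alpha$ test of $\operatorname{Poisson}(\theta_1)$ against $\operatorname{Poisson}(\theta_0)$. For $\theta_0=0$, it equals $\min(1,\alpha e^{\theta_1})$.*

*Proof.* See Appendix A.7.

In particular, the smallest tolerance at which error-free estimates can be certified with probability tending to one is asymptotically

$$
\kappa(\Sigma)\,\log(1/\alpha)\,\frac{\log\min(K,M,n,N_1/n)}{n}.
$$

For conventional designs it is larger by the factor $\lambda(u_0+u_1)/\kappa(\Sigma)$.

If $\Sigma=\sigma^2I_d$, then $\kappa(\Sigma)/\sigma^2$ equals $\sqrt{2/(\pi e)}$ for $d=1$ and $2/e$ for $d=2$. It is close to $\sqrt{d/\pi}$ for large $d$. Checking the summed squared error of $d$ uncorrelated variables thus costs of order $\sqrt d$ times as much as checking one.

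**Remark 1.** Poisson sampling of units with $\pi_i\le Cn/N_1$ is polynomially worse, however well the $\pi_i$ are chosen. This follows from the usual random-sign argument. In the populations of Appendix A.4, take $\beta_k=\pm\beta$ with independent fair signs, and suppose $t_k$ units are selected in domain $k$. Given the sample, the likelihood ratio against $\beta=0$ has second moment

$$
\prod_k\cosh\{\|\beta\|^2s(t_k)\}\le\exp\Big\{\tfrac12\|\beta\|^4\sum_ks(t_k)^2\Big\},\qquad s(t)=\frac{t}{1-t/M}.
$$

Since $\sum_ks(t_k)^2=O_p(n+n^2/K)$, such a design cannot distinguish $L=0$ from $L=o\{\min(K,n)^{1/2}/n\}$.

## 6. Conclusion

The accuracy of a table of non-probability estimates can be established by randomization alone, with a sample much smaller than is needed to estimate the table directly. Sampling domains in proportion to their squared error gives a confidence bound that is valid in finite samples under MAR and NMAR selection. A block version of the same design attains the Poisson limit, which no sequential design can improve.

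The results assume full response in the probability sample and a bound on the residuals or their tails. The exact constants assume equal domain sizes, and they describe the smallest scale at which $L$ can be verified. The remainders in our proofs decay slowly. We have not carried out a numerical study, and for applications the finite-sample bound (3) is the appropriate starting point.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Let $Q_t=\rho_2\cdots\rho_t$, so that $P(\tau>t)=EQ_t$. We claim that for every bounded symmetric function $g$ of $X_1,\dots,X_t$,

$$
B^2E(Q_tg)=E(H_t^+g).
$$

For $t=2$ this is the definition of $\rho_2$. For $t\ge3$, the function $\rho_tg$ is symmetric. Apply the claim for $t-1$ conditionally on $X_t$, and then use exchangeability:

$$
B^2E(Q_tg)=E(H_{t-1}^+\rho_tg)=E\Big\{\frac1t\sum_j\big(H_t^{(-j)}\big)^+\rho_tg\Big\}=E(H_t^+g).
$$

This proves the claim.

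Since $EH_t=\|b\|^2$, we obtain $B^2P(\tau>t)=\|b\|^2+EH_t^-$. Put $\sigma^2=\operatorname{tr}\Psi\le B^2$. Then $EH_t^-\le E\hat\sigma_t^2/t=\sigma^2/t$. Letting $t\to\infty$ gives the formula for $P(\tau=\infty)$, and hence $B^2P(t<\tau<\infty)=EH_t^-$.

For the second bound, note that

$$
tH_t^-\le(\sigma^2-t\|\bar X_t\|^2)^++|\hat\sigma_t^2-\sigma^2| .
$$

The last term has mean $O(B^2t^{-1/2})$, because $\hat\sigma_t^2$ is a U-statistic with kernel bounded by $2B^2$.

The function $f(x)=(\sigma^2-\|x\|^2)^+$ is $2B$-Lipschitz. Convolution with $N(0,a^2I)$ changes it by at most $2Ba\sqrt d$ and makes its third derivatives $O(B/a^2)$. Replace the summands of $\sqrt t(\bar X_t-b)$ one at a time by Gaussian vectors with the same covariance. Taylor's formula gives, with $G\sim N(0,\Psi)$,

$$
Ef(\sqrt t\bar X_t)\le Ef(G+\sqrt t\,b)+C_d(Ba+B^4a^{-2}t^{-1/2}).
$$

Take $a=Bt^{-1/6}$. By Anderson's (1955) inequality, translating a centered Gaussian vector cannot increase its probability of lying in a centered ball. Thus $Ef(G+\sqrt t\,b)\le Ef(G)=\kappa(\Psi)$. ∎

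### A.2 Proof of Theorem 1

Part (i) follows from Lemma 1, independence of the probes, and monotonicity of (3) in $Z$.

For (ii), put

$$
\nu=EZ_\infty,\qquad \bar\sigma^2=\sum_kw_k\operatorname{tr}\Sigma_k,\qquad
\gamma=C_d+\frac{\log\min(M,n)}{B^2}\sum_kw_k\kappa(\Sigma_k),
$$

where $M$ is the largest domain size. Suppose $R\gamma\le(1-\delta)n$, and let $2\le T\le n$ be an integer with $\nu T\le\delta n/2$.

The first $T$ rounds measure at most $C_T=\sum_{r=1}^R\min(\tau_r,T,M)$ distinct units. Summing the tail bound of Lemma 1 gives

$$
EC_T\le R\gamma+\nu T\le(1-\delta/2)n .
$$

Also $\operatorname{Var}(C_T)\le T\,EC_T\le Tn$. If $C_T\le n$, then $Z-Z_\infty\le\#\{r:T<\tau_r<\infty\}$. The inequalities of Chebyshev and Markov therefore give, for $j>0$,

$$
P(Z-Z_\infty\ge j)\le\frac{4T}{\delta^2n}+\frac{R\bar\sigma^2}{B^2Tj}. \tag{5}
$$

For the stated $R$ we may take $\delta=1/2$, since $\kappa(\Sigma_k)\le\operatorname{tr}\Sigma_k\le B^2$. Choose $T=\lfloor n/\{(1+\nu)\sqrt{\log n}\}\rfloor$, which is admissible for large $n$ because $\nu\le R$. Then (5) gives $Z-Z_\infty=o_p(1+\nu)$, uniformly over populations.

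Moreover, $Z_\infty=\nu+O_p(\sqrt\nu)$. With $x=\log(1/\alpha)$, the binomial lower-tail bound gives $R\bar L/B^2\le Z+\sqrt{2xZ}+2x$. Since $\nu=RL/B^2$, part (ii) follows. ∎

### A.3 Proof of Theorem 2

By Jensen's inequality, (C2) implies $\|b_k\|\le B_0$.

**Block design.** We have $B\sim\Gamma$, since $\Gamma\ge\ell^{7/12}$ and $\log M=O(\ell)$.

Consider a block in domain $k$, with length $J$ and sum $X$. Wald's identities give

$$
EX=b_kEJ,\qquad \operatorname{Cov}(X-Jb_k)=\Sigma_kEJ\preceq h\Sigma .
$$

Let $j=\min\{h,\lfloor\Gamma/(2\|b_k\|)\rfloor\}$. The event $J<j$ requires a centered partial sum of norm above $\Gamma/2$. Doob's inequality gives

$$
P(J<j)\le4h\operatorname{tr}\Sigma/\Gamma^2=O(\ell^{-2/3}). \tag{6}
$$

Suppose first that $\theta<\infty$. Then $h\|b_k\|^2=O(\sqrt\ell)$ uniformly in $k$. This is immediate if $h=\lceil\sqrt\ell\,\rceil$, and otherwise follows from $h\le2n/(K\ell^2)$ and $\|b_k\|^2\le KL$. Hence $j=h$ eventually, and (6) gives

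$$
EJ\sim h,\qquad \|b_k\|^2\operatorname{Var}(J)=O(h\ell^{-1/6}),\qquad
\operatorname{Cov}(X)\preceq\{1+O(\ell^{-1/12})\}h\Sigma .
$$

It follows that $\nu=EZ_\infty=\{1+o(1)\}Rh^2L/B^2\to\theta$. Since $R\to\infty$, the count $Z_\infty$ has the stated Poisson limit.

In terms of the eigenvalues $\lambda_i$ of its argument and independent standard normal variables $G_i$, the function $\kappa$ is $E\{\sum_i\lambda_i(G_i^2-1)\}^+$. It is homogeneous and, by convexity, nondecreasing in each eigenvalue. Thus

$$
\kappa(\operatorname{Cov}X)\le\{1+O(\ell^{-1/12})\}h\kappa(\Sigma).
$$

Put $n'=\lfloor n/h\rfloor$ and $M'=\lceil M/h\rceil$. The first $T$ rounds measure at most $h\sum_r\min(\tau_r,T,M')$ units. The proof of (5) therefore applies to the blocks, with $(n',M')$ in place of $(n,M)$.

We have $\log\min(M',n')\le\ell+O(\log\ell)$ and $h\ell/B^2\asymp\ell^{1/3}$. Consequently

$$
\gamma\le\{1+O(\ell^{-1/12})\}h\kappa(\Sigma)\ell/B^2,
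$$

and $R\gamma\le(1-\ell^{-1/20})n'$ eventually. Taking $T=\lfloor n'/\sqrt\ell\rfloor$ in (5) gives $P(Z_{\rm seq}\ne Z_\infty)=O(\ell^{-2/5})$.

Now suppose $\theta=\infty$. By (6),

$$
\|EX\|\ge\{1-o(1)\}\min(h\|b_k\|,\Gamma/4).
$$

If $h=\lceil\sqrt\ell\,\rceil$, the minimum is eventually its first term in every domain. Otherwise $\Gamma^2/(Kh^2)\ge\ell^{8/3}/(2n)$. In both cases,

$$
\nu\ge\{1-o(1)\}\min\{L,\ell^{8/3}/(32n)\}/\varepsilon_{\rm seq}\to\infty .
$$

The conclusion follows from $Z_{\rm seq}\ge Z_\infty$.

**Conventional design.** Under (C2), each centered unit projection of a residual has variance at most $\lambda$ and satisfies Bernstein's moment condition. Its average over $t$ draws is at least $x$ with probability at most $\exp\{-tx^2/(2\lambda+C_1x)\}$.

Use a $\delta$-net of the unit sphere with at most $C_\delta=(3/\delta)^d$ points. By (4), the cluster mean $\bar e$ satisfies, for $0<r\le1$,

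$$
P(\|\bar e-b_k\|\ge r\xi)\le C_\delta(n\xi^2)^{-r^2(1+\delta)/(1-\delta)^2}. \tag{7}
$$

Let

$$
p_k=\int_{\ell/n}^{\xi_1^2}P(\|\bar e\|\ge\xi)\,d(\xi^2),
$$

so that a cluster in domain $k$ is counted with probability $p_k/\xi_1^2$. Note that $C_\delta\delta^{-2}\ell^{-\delta^2}\to0$. Applying (7) with $r=\delta$ on the range $\xi\le\|b_k\|/(1+\delta)$ gives

$$
p_k\ge\{1-o(1)\}\min(\|b_k\|^2,\xi_1^2)-\ell/n .
$$

For an upper bound, split the range at $\|b_k\|/(1-\delta)$ and $\|b_k\|/\delta$. Bound the probability by one on the first part. Use (7) with $r=\delta$ on the second part and with $r=1-\delta$ on the third. This gives

$$
p_k\le\frac{\|b_k\|^2}{(1-\delta)^2}+\frac{C_\delta\ell^{-\delta^2}\|b_k\|^2}{\delta^2}+\frac{C_\delta}{\delta n}.
$$

Ignoring the budget, the count is binomial with $R\to\infty$ and mean $R\sum_kp_k/(K\xi_1^2)$. If $\theta<\infty$, then eventually $\|b_k\|\le\xi_1$ for all $k$, and the mean tends to $\theta$. If $\theta=\infty$, the mean is at least $\{1-o(1)\}\min(L,\ell^3/n)/\varepsilon_{\rm con}-o(1)$, which diverges.

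It remains to check the budget. A cluster costs at most $\min\{t(\xi),M\}$. The range $\xi^2\le1/M$ contributes at most one to the integral of this cost. On the remaining range, $u=\log(n\xi^2)$ lies between $u_0$ and $u_1+O(\log\ell)$. Hence

$$
\int_{\ell/n}^{\xi_1^2}\min\{t(\xi),M\}\,d(\xi^2)
\le O(1)+\{1+O(\delta)\}\int(2\lambda+C_1\xi)u\,du
\le\{1+O(\delta)\}n\varepsilon_{\rm con}.
$$

The expected total cost is thus eventually at most $(1-\sqrt\delta/2)n$. Each cluster costs $O(n\log\ell/\ell)$. By Chebyshev's inequality, the budget is exceeded with probability $O\{\log\ell/(\delta\ell)\}\to0$. ∎

### A.4 Proof of Theorem 3

**The least favorable populations.** Rotate coordinates so that $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1=\lambda$. Define $\beta_-,\beta_+>0$ by

$$
n\beta_-^2=e^{u_0+\sqrt\ell},\qquad n\beta_+^2=e^{u_1-\sqrt\ell}.
$$

Note that $\beta_+\to0$. Let $\varphi$ be the density of $N(0,\Sigma/\operatorname{tr}\Sigma)$.

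We use a symmetric measure $\mu$ on $\beta_-\le\|\beta\|\le\beta_+$. In the sequential case it is

$$
\mu(d\beta)=\frac2n\,\varphi\!\left(\frac{\beta}{\|\beta\|}\right)\frac{d\beta}{\|\beta\|^{d+2}} .
$$

In the conventional case it is supported on the first coordinate axis, with density $2n^{-1}\log(n\beta^2)|\beta|^{-3}$ there.

Since $\operatorname{div}\{\Sigma x\,\varphi(x)\}=\operatorname{tr}\Sigma\,(1-\|x\|^2)\varphi(x)$, the divergence theorem on the unit ball gives

$$
\int_{\|\omega\|=1}\omega^\top\Sigma\omega\,\varphi(\omega)\,d\omega=\kappa(\Sigma).
$$

For $d=1$, the integral is a sum over $\pm1$. Let $m$ be the total mass of $\mu$. Radial integration now shows, in both cases, that

$$
\int\beta^\top\Sigma\beta\,d\mu\sim\varepsilon_\bullet,\qquad
\int\|\beta\|^2d\mu=O(\ell^2/n),\qquad
m\max(1,n/M)=O(\ell e^{-\sqrt\ell}). \tag{8}
$$

Under $\Pi_\theta$, draw $\beta_1,\dots,\beta_K$ independently from $(1-\theta m)\delta_0+\theta\mu$. For $i\in U_{1k}$, set

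$$
e_i=\{(1-1/\ell)\Sigma\}^{1/2}(\beta_k+G_i-\bar G_k),
$$

where the $G_i$ are independent standard Gaussian vectors and $\bar G_k$ is their domain mean.

Then $L=(1-1/\ell)K^{-1}\sum_k\beta_k^\top\Sigma\beta_k$. By (8), its mean is $\{\theta+o(1)\}\varepsilon_\bullet$ and its variance is $O(\varepsilon_\bullet\beta_+^2/K)=o(\varepsilon_\bullet^2)$.

Gaussian concentration shows that $\Sigma_k\preceq\Sigma$ and $\|\bar G_k\|\le1$ for all $k$, except with probability $O(Ke^{-c'M/\ell^2})\to0$, for some $c'>0$. On that event, $\|e_i\|^2\le3\lambda(2+\|G_i\|^2)$.

For large $B_0$, the variable $\exp\{3\lambda(2+\|G_i\|^2)/B_0^2\}$ has mean at most $3/2$ and a finite moment of order $q>\max(2,2/c)$. By the Marcinkiewicz–Zygmund inequality, some domain average of it exceeds $2$ with probability $O(KM^{-q/2})\to0$. This proves (i).

**Reduction to Brownian paths.** Units within a domain are exchangeable, so their labels do not affect the law of the next observation. Given $\beta_k$, the running means of the vectors $\beta_k+G_i-\bar G_k$ form a Gaussian process with mean $\beta_k$. The means after $t$ and $t'\ge t$ observations have covariance $(1/t'-1/M)I$.

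They can therefore be represented as

$$
W_k\{s(t)\}/s(t),\qquad s(t)=\frac{t}{1-t/M},
$$

where $W_k$ is Brownian motion with drift $\beta_k$. At $t=M$ the value is $\beta_k$. We regard the $t$th measurement in domain $k$ as reading this path up to time $s(t)$.

Put $\eta=\ell^{-3}$ and

$$
\Lambda(s,x)=\int\exp(\beta^\top x-\|\beta\|^2s/2)\,\mu(d\beta).
$$

Thus $\Lambda(0,0)=m<\eta$. Let $\zeta_k$ be the smaller of $M/\ell$ and the first time at which $\Lambda(s,W_k(s))=\eta$. Call domain $k$ *flagged* once its path has been read up to $\zeta_k$, and at that moment add $\beta_k$ to the record. It suffices to simulate this enlarged record, which consists of the design's randomization, the paths read, and the revealed $\beta_k$.

If $t_k$ units are eventually measured in domain $k$, define

$$
T_k=\min\{\zeta_k,s(t_k)\},\qquad \Lambda_k=\Lambda(T_k,W_k(T_k)),\qquad
\mathcal E=\sum_{k\text{ flagged}}\Lambda_k .
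$$

Before flagging, each measurement uses at most $1+O(1/\ell)$ units of time. Hence $\sum_kT_k\le\{1+o(1)\}n$. Reaching time $M/\ell$ requires at least $M/(\ell+1)$ measurements. The number $F$ of flagged domains therefore satisfies

$$
F\le\mathcal E/\eta+n(\ell+1)/M,\qquad\text{so that}\quad mF\le o(1)(1+\mathcal E) \tag{9}
$$

by (8).

**A simulator.** Define a second law $Q_\theta$ for the record. Take a Poisson process of rate $\theta$ on $[0,\infty)$, and run the design on independent Brownian paths without drift.

When domain $k$ is flagged, inspect the next unused interval of length $\Lambda_k$. If it contains no Poisson point, set $\beta_k=0$. Otherwise draw $\beta_k$ from

$$
\Lambda_k^{-1}\exp\{\beta^\top W_k(T_k)-\|\beta\|^2T_k/2\}\,\mu(d\beta).
$$

Continue that path with drift $\beta_k$. The parameter $\theta$ enters only through the Poisson process.

Appendices A.5 and A.6 show that for every $\delta>0$,

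$$
Q_\theta(\mathcal E>1+\delta)\to0, \tag{10}
$$

uniformly over $\theta\le\Theta$ and over designs of the relevant type. We complete the proof assuming (10).

For $\theta=0$, the true and simulated laws coincide. Otherwise, the design's selection probabilities cancel in their likelihood ratio. With $\Delta_k=\Lambda_k-m$, the density of the true law with respect to $Q_\theta$ is $\prod_kr_k$, where

$$
r_k=\begin{cases}
1+\theta\Delta_k,&k\text{ not flagged},\\
(1-\theta m)e^{\theta\Lambda_k},&k\text{ flagged},\ \beta_k=0,\\
\theta\Lambda_k/(1-e^{-\theta\Lambda_k}),&k\text{ flagged},\ \beta_k\ne0 .
\end{cases}
$$

By (10), the number of factors of the third kind is $O_p(1)$ under $Q_\theta$. Since $|\Delta_k|\le\eta$,

$$
\sum_k\log r_k=\theta\sum_k\Delta_k+O\Big(\sum_k\Delta_k^2+m^2F\Big)+O_p(\eta). \tag{11}
$$

Under $Q_\theta$, each $\Delta_k$ is the terminal value of a bounded martingale that starts at zero and is indexed by the successive measurements. Each measurement changes only one of these martingales, so they are orthogonal.

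Symmetry of $\mu$ gives $\Delta_k\ge-\tfrac12T_k\int\|\beta\|^2d\mu$. Therefore

$$
E\Big(\sum_k\Delta_k\Big)^2=\sum_kE\Delta_k^2\le\eta\sum_kE|\Delta_k|=2\eta\sum_kE\Delta_k^-=O(\eta\ell^2)\to0 .
$$

By (9)–(11), the density tends to one in $Q_\theta$-probability. The total variation distance between the two laws thus tends to zero.

Finally, delete all Poisson points outside $[0,1]$. This changes the simulated record with probability at most $Q_\theta(\mathcal E>1+\delta)+\Theta\delta$, for every $\delta>0$. The remaining process is obtained by placing a $\operatorname{Poisson}(\theta)$ number of independent uniform points in $[0,1]$. This defines $\mathcal K$ and proves (ii). ∎

### A.5 Proof of (10) for sequential designs

We construct a function that nearly dominates $\Lambda$ and whose expectation grows at rate at most $1/n$. It is modeled on the shape-preserving ellipsoidal solutions of the diffusion equation (Ham, 1959).

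Put $a_j=\operatorname{tr}\Sigma/\lambda_j\ge1$ and

$$
q(z,y)=\sum_j\frac{z_j^2}{a_j+y},\qquad
f(y)=\frac12e^{y/2}\prod_j(1+y/a_j)^{-1/2},\qquad
v(z)=\int_0^\infty\{q(z,y)-1\}^+f(y)\,dy .
$$

The function $v$ is nonnegative and vanishes on the ellipsoid $q(z,0)\le1$. Outside it, the integral ends at the root $y_0=y_0(z)$ of $q(z,y_0)=1$, and $\nabla v=\int_0^{y_0}\nabla_zq\,f\,dy$. Hence $v$ has a locally Lipschitz gradient on $\mathbb R^d$.

**The differential equation.** We have

$$
\|\nabla_zq\|^2=-4\,\partial_yq,\qquad z^\top\nabla_zq=2q,\qquad
2f'(y)=\Big\{1-\sum_j\frac1{a_j+y}\Big\}f(y).
$$

The first identity gives $\nabla_zq^\top\nabla y_0=4$ at $y=y_0$. Outside the ellipsoid it follows that

$$
\nabla^2v-z^\top\nabla v+2v=4f(y_0)+2\int_0^{y_0}\Big\{\sum_j\frac1{a_j+y}-1\Big\}f(y)\,dy=4f(0)=2,
$$

where $\nabla^2$ is the Laplacian. Thus $V(s,x)=(s+1)\,v(x/\sqrt{s+1})$ satisfies

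$$
V\ge0,\qquad V(0,0)=0,\qquad 0\le\partial_sV+\tfrac12\nabla_x^2V\le1\quad\text{almost everywhere}. \tag{12}
$$

**Comparison with $\Lambda$.** Write $z=r\omega$ with $\|\omega\|=1$, and let $r\to\infty$. The following limits are uniform in $\omega$.

The equation for $y_0$ gives $y_0=r^2-\sum_ja_j\omega_j^2+o(1)$. For fixed $x>0$,

$$
q(z,y_0-x)-1\sim x/r^2,\qquad f(y_0-x)\sim f(y_0)e^{-x/2}.
$$

Dominated convergence applies because $(a_j+y_0)/(a_j+y_0-x)\le1+x$ for $0\le x\le y_0$. Hence

$$
v(z)\sim4f(y_0)/r^2\sim2(2\pi)^{d/2}\varphi(\omega)r^{-d-2}e^{r^2/2}. \tag{13}
$$

Now put $t=s+1$ and $z=x/\sqrt t$. We have $\Lambda(s,x)\le e^{\beta_+^2/2}\Lambda(t,x)$. If $r\le r_0$, then $\Lambda(t,x)\le e^{r_0^2/2}m$.

For $r>r_0$, substitute $u=\sqrt t\,\beta$. The range $\|u\|\le1/r$ contributes at most $e\,m$ to $\Lambda(t,x)$. The rest contributes at most

$$
\frac{2t}n\,e^{r^2/2}\int_{\|u\|>1/r}e^{-\|u-z\|^2/2}\varphi(u/\|u\|)\|u\|^{-d-2}\,du .
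$$

On $\|u-z\|\le\sqrt r$, the product of the last two factors is $\{1+o(1)\}\varphi(\omega)r^{-d-2}$. The remaining part of the integral is $O(r^{d+2}e^{-r/3})$. By (13), the display equals $\{1+o(1)\}t\,v(z)/n$.

Choosing $r_0$ large, we conclude that for each $\delta>0$ there is $C_\delta$ such that, for all large $N_1$,

$$
\Lambda(s,x)\le(1+\delta)V(s,x)/n+C_\delta m\qquad\text{for all }s\ge0,\ x\in\mathbb R^d. \tag{14}
$$

**The bound on $\mathcal E$.** Stop $V(s,W_k(s))/n$ at time $T_k$, or earlier if it reaches $\eta$, and call its terminal value $Y_k$.

Itô's formula holds for functions with locally bounded weak second derivatives (Krylov, 1980, Section 2.10). By (12), the increment of $\sum_kY_k$ during one measurement has conditional mean between $0$ and $\{1+O(1/\ell)\}/n$ under $Q_\theta$. The compensator of $\sum_kY_k$ is therefore at most $1+o(1)$.

Each of the stopped processes is nonnegative with nonnegative drift, so the expected sum of its squared increments is at most $EY_k^2$. The martingale part of $\sum_kY_k$ thus has variance at most

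$$
\sum_kEY_k^2\le\eta\sum_kEY_k=O(\eta).
$$

Hence $\sum_kY_k\le1+o_p(1)$.

If $Y_k=\eta$, then $\Lambda_k\le Y_k$. Otherwise (14) applies at time $T_k$. Therefore

$$
\mathcal E\le(1+\delta)\sum_kY_k+C_\delta mF .
$$

Since $\delta$ is arbitrary, this and (9) prove (10). ∎

### A.6 Proof of (10) for conventional designs

Condition on the sample. The variables $\Lambda_k1\{k\text{ flagged}\}$ depend only on the independent driftless paths. They are therefore independent, and they lie in $[0,\eta]$.

Fix a domain and put $T=\min\{s(t_k),M/\ell\}$. These times sum to at most $\{1+o(1)\}n$ over the domains. We show that for each small fixed $\delta>0$, uniformly in $T$,

$$
E\big[\Lambda_k1\{k\text{ flagged}\}\big]\le\{1+O(\delta)+o(1)\}T/n. \tag{15}
$$

This gives $E\mathcal E\le1+o(1)$ and $\operatorname{Var}(\mathcal E)=O(\eta)$, which prove (10).

By optional stopping, the left side of (15) is at most $m$. We may therefore assume $0<T<nm$. By (8), we then have $T<M/\ell$ and $u=\log(n/T)\ge\sqrt\ell/2$. The left side of (15) equals $\eta\,P\{\sup_{s\le T}\Lambda(s,W(s))\ge\eta\}$, where $W$ has no drift.

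Put $\beta_*^2=2(1-2\delta)u/T$. Split $\Lambda=\Lambda'+\Lambda''$ according to whether $|\beta|\le\beta_*$ or $|\beta|>\beta_*$. The second part is a nonnegative martingale with initial value

$$
\mu(|\beta|>\beta_*)\le\frac{2\{\log(n\beta_*^2)+1\}}{n\beta_*^2}=\frac{1+o(1)}{1-2\delta}\,\frac Tn .
$$

By the maximal inequality, $\eta\,P\{\sup_s\Lambda''\ge(1-\delta)\eta\}$ is bounded by the right side of (15).

For the first part, let $W$ now denote the first coordinate of the path. The variable $\cosh\{\beta W(T)\}e^{-\beta^2T/2}-1$ has $L^{1+\delta}$ norm at most $2\beta^2Te^{\delta\beta^2T/2}$. Indeed, for $\beta^2T\le1$ its $L^2$ norm is $\{\cosh(\beta^2T)-1\}^{1/2}\le\beta^2T$. For $\beta^2T>1$, its $L^{1+\delta}$ norm is at most $1+e^{\delta\beta^2T/2}$.

Let $m'\le m$ be the initial value of $\Lambda'$. Minkowski's inequality and (8) give

$$
E|\Lambda'(T,W(T))-m'|^{1+\delta}\le\big\{C\ell^2e^{-u+\delta(1-2\delta)u}\big\}^{1+\delta}=O\big(\ell^4e^{-(1+\delta^2)u}\big).
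$$

Since $m'\le\delta\eta/2$ eventually, Doob's inequality yields

$$
P\Big(\sup_{s\le T}\Lambda'\ge\delta\eta\Big)=O\big(\ell^{10}e^{-(1+\delta^2)u}\big)=o(e^{-u})=o(T/n).
$$

This proves (15). ∎

### A.7 Proof of Corollary 1

The most powerful Poisson test certifies with a probability that is nonincreasing in the count and zero for large counts. Apply it to $Z_\bullet$. Every sequence of populations has a subsequence along which $L/\varepsilon_\bullet$ converges in $[0,\infty]$. Theorem 2 and stochastic monotonicity of the Poisson family therefore give the stated level and power uniformly.

Conversely, take $\theta_1'>\theta_1$. Take $0\le\theta_0'<\theta_0$, or $\theta_0'=0$ if $\theta_0=0$; under $\Pi_0$, $L$ is exactly zero. By Theorem 3(i), the distributions $\Pi_{\theta_1'}$ and $\Pi_{\theta_0'}$ concentrate on the two classes of populations in the corollary.

By Theorem 3(ii), any eligible design and rule yield a test of $\operatorname{Poisson}(\theta_1')$ against $\operatorname{Poisson}(\theta_0')$ with level at most $\alpha+o(1)$. Its power is at least the rule's worst-case certification probability minus $o(1)$. Apply the Neyman–Pearson lemma and let $\theta_j'\to\theta_j$ for $j=0,1$. ∎
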